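# A sharp minimum-degree threshold for the spread of deviant behavior in dense social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the imitation model of Rajtmajer, Griffin, Mikesell and Squicciarini, players of a prisoner's dilemma on a complete graph converge to the least cooperative initial strategy. We determine how many ties may be missing before this conclusion fails. Suppose each of $n$ players has at least $n-D$ neighbors. If $D=o(n^{2/3})$, all strategies eventually lie within $o(1)$ of the initial minimum. The exponent is best possible, and we find the constant. Let $a$ be the reward and $c$ the temptation payoff. If $D^{3/2}/n$ has a limit above $2(c-a)/a$, some network keeps all other players near full cooperation in the presence of one pure defector. If the limit is below this value, no network does. For every fixed step size in $(0,1)$ and $D/n^{4/5}\to\infty$, we also construct networks and initial states that contain a pure defector and in which every player ends near full cooperation. This is impossible for $D=o(n^{3/4}/\sqrt{\log n})$.

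## I. Introduction

A single abusive user can change the tone of an online community. Rajtmajer, Griffin, Mikesell and Squicciarini [1] model this with a prisoner's dilemma on a graph, in which each user adjusts her probability of cooperating toward those of her better-paid neighbors. They prove that on a complete graph everyone converges to the strategy of the most deviant user, and they propose this theorem as a guide to the dense clusters of real networks.

Dense clusters are seldom complete. In this paper we ask how far the theorem extends when each of $n$ users has at least $n-D$ neighbors. It can fail in two ways. The deviant user may be *contained*, so that the others do not follow her. She may also be *reformed*, so that she follows them.

Our main result locates containment at $D\asymp n^{2/3}$. Suppose one user starts as a pure defector, and write the payoffs as $c>a>d>0>b$, as in [1]. For $\log^4n\ll D\ll n^{2/3}$, the largest level of cooperation that can survive is

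$$(1+o(1))\,\frac{d}{2(d-b)}\cdot\frac{D^{3/2}}{n}.$$

When $D^{3/2}/n$ has a positive finite limit, outside a finite exceptional set, we give the limit of this level explicitly. It can be discontinuous. For the example matrix of [1] it rises to $4/35$ and then jumps to $1$. These results hold for every step size in $(0,1]$ and do not assume that trajectories converge.

Reform requires more missing ties. If $D=o(n^{3/4}/\sqrt{\log n})$, no user ends more than $o(1)$ above her initial strategy. For a fixed step size in $(0,1)$ and $D\gg n^{4/5}$, we construct a network and an initial state on which the conclusion of the complete-graph theorem is reversed. The initial strategies range from $0$ to $1$, and all of them end at $1-o(1)$. Each user in this network may be tied to a fraction $1-o(1)$ of the others.

We first discuss related work and set out the problem and the model. We then prove the upper bound and the matching construction, and finish with the network that reforms its deviant users.

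## II. Related Work

The model of [1] is an averaging process of DeGroot type [3] whose weights depend on payoffs. The closest later work is by Griffin, Rajtmajer, Squicciarini and Belmonte [2]. They prove consensus when the graph of who imitates whom stabilizes with a unique maximal vertex. They also give a sufficient condition in which the leaders out-earn all other players throughout the convex hull of the current strategies. Neither result bounds the long-run level of cooperation in terms of the minimum degree, and we know of no earlier bound of this kind for the model beyond the complete graph.

For pure strategies, Santos, Pacheco and Lenaerts [4] showed that unequal degrees can support cooperation when payoffs are accumulated. Our containment construction uses this idea, with degrees that differ by a vanishing fraction. Svoboda and Chatterjee [5] construct networks on which cooperation spreads with high probability, and Epperlein and Švígler [6] construct long periodic orbits for deterministic imitation. Both papers concern pure strategies and other update rules.

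The construction in Section VI borrows the principle of a ratchet, in which a landscape periodic in space and time produces directed transport [7]. Here the landscape consists of payoffs, and the population generates its oscillation.

## III. Problem Statement

Users are the vertices of a fixed simple graph $G=(V,E)$ with $|V|=n$. Let $N(i)$ be the neighborhood of player $i$, and let $\bar N(i)=V\setminus N(i)$, which contains $i$.

**Definition 1.** The graph $G$ is *$D$-dense* if $|\bar N(i)|\le D$ for all $i$, that is, if its minimum degree is at least $n-D$.

At step $t$, player $i$ cooperates with probability $x_i(t)\in[0,1]$. We compare

$$m=\min_i x_i(0)\qquad\text{and}\qquad X=\lim_{t\to\infty}\max_i x_i(t).$$

Under the rule below, every new strategy is a convex combination of old ones. Hence the maximum never increases and the minimum never decreases [2, Prop. 3.5]. In particular $X$ exists, and all limit points of all strategies lie in $[m,X]$. The theorem of [1, Sec. V-B] says that $X=m$ when $D=1$.

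**Definition 2.** For a given payoff matrix and step size, $\mathcal C(n,D)$ is the supremum of $X$ over all $D$-dense graphs on $n$ vertices and all initial states with $m=0$.

## IV. Preliminaries

Fix $\mathbf A=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ with $c>a>d>0>b$. The payoff of strategy $x$ against strategy $y$ is

$$\pi(x,y)=axy+bx(1-y)+c(1-x)y+d(1-x)(1-y).$$

We write $p(x)=\pi(x,x)$ and

$$g(y)=-\partial_x\pi=(c-a)y+(d-b)(1-y),\qquad q(x)=\partial_y\pi=(a-b)x+(c-d)(1-x).$$

Both $g$ and $q$ are positive on $[0,1]$.

Player $i$ earns $P_i=\sum_{j\in N(i)}\pi(x_i,x_j)$. For a step size $\epsilon\in(0,1]$, the rule of [1] is

$$x_i(t+1)=x_i+\epsilon\sum_{j\in N(i)}\kappa_{ij}(x_j-x_i),\qquad \kappa_{ij}=\frac{(P_j-P_i)_+}{\sum_{k\in N(i)}(P_k-P_i)_+}. \tag{1}$$

Here $\kappa_{ij}=0$ if the denominator vanishes. We say that $i$ *imitates* $j$ if $\kappa_{ij}>0$. Quantities without a time argument are evaluated at time $t$.

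Let $\bar x$ be the mean strategy, and define

$$e_i=\frac1{n\,g(\bar x)}\sum_{k\in\bar N(i)}\pi(x_i,x_k),\qquad u_i=x_i+e_i. \tag{2}$$

Since $\pi$ is affine in each variable, $P_i=n\pi(0,\bar x)-n\,g(\bar x)u_i$. Players therefore imitate their neighbors of smaller $u$. Put $w_{ij}=(u_i-u_j)_+$ for $j\in N(i)$ and $w_{ij}=0$ otherwise. Then $\kappa_{ij}=w_{ij}/\sum_kw_{ik}$.

The function $\pi(x,y)/g(z)$ is smooth on $[0,1]^3$. So there is $C_0\ge1$, depending only on $\mathbf A$, such that on a $D$-dense graph

$$|e_i|\le\delta/2,\qquad |e_i(\mathbf x)-e_i(\mathbf x')|\le\delta\|\mathbf x-\mathbf x'\|_\infty,\qquad\text{where }\delta=C_0D/n. \tag{3}$$

Throughout, $D/n$ is small enough that $\delta\le1$ and $4D\le n$. In particular $w_{ij}\le2$. Logarithms are natural.

**Lemma 4.1.** *If $i$ imitates $j$, then $x_j<x_i+\delta$. If $i$ imitates at most $k$ players, where $k\ge1$, then*

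$$u_i(t+1)\le u_i+2\epsilon\delta-\epsilon\Big(\frac1k\sum_jw_{ij}^2\Big)^{1/2}. \tag{4}$$

*Proof.* If $w_{ij}>0$, then $x_j-x_i\le\delta-w_{ij}$ by (3), which gives the first claim. If $i$ imitates someone, it follows that

$$x_i(t+1)\le x_i+\epsilon\delta-\epsilon\,\frac{\sum_jw_{ij}^2}{\sum_jw_{ij}},$$

and $\sum_jw_{ij}\le(k\sum_jw_{ij}^2)^{1/2}$ by Cauchy–Schwarz. Otherwise $x_i$ does not move. In either case, no strategy changes by more than $\epsilon$, so $e_i$ changes by at most $\epsilon\delta$. ∎

## V. Limits of Players' Strategies on Dense Networks

All constants in this section are independent of $\epsilon$, the graph and the initial state. We write

$$\lambda=\frac{D^{3/2}}n,\qquad \zeta=\frac{D^{4/3}\log^{2/3}n}{n}=\lambda\Big(\frac{\log^4n}{D}\Big)^{1/6}.$$

### A. Player Strategies on an Arbitrary Dense Network

On the complete graph the most deviant player never moves. With missing ties she may be drawn upward by one neighbor after another. We show that a long climb requires many players with low strategies, and that many such players pull down the whole population.

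**Lemma 5.1.** *Fix a player $v$ and an integer $R\ge1$. Either $x_v(t)\le x_v(0)+R\delta$ for all $t$, or at some time $R$ players have strategies at most $x_v(0)+R\delta$.*

*Proof.* Call a set $S\ni v$ *low* if all its members have strategies at most $x_v(0)+(|S|-1)\delta$. The set $\{v\}$ is low at time $0$.

Suppose $S$ is low at time $t$. If some player outside $S$ has strategy at most $x_v(0)+|S|\delta$, add her to $S$. The set remains low. If there is no such player, then by Lemma 4.1 the members of $S$ imitate only members of $S$, so $S$ is low at time $t+1$.

Repeat this procedure. Either $|S|$ reaches $R$, or at every time $v$ belongs to a low set of fewer than $R$ players. ∎

**Lemma 5.2.** *Let $1\le R\le D$. If at some time $R$ players have strategies at most $\theta$, then*

$$X\le\theta+O\big(\delta(\sqrt{D/R}+\log n)\log n\big).$$

*Proof.* Suppose a set $S$ of $r$ players has $u\le\vartheta$ at time $t_0$. Let $W$ be the set of players with at least $r/2$ neighbors in $S$. There are at most $rD$ pairs $(i,j)$ with $j\in S$ and $i\in\bar N(j)$, so $|V\setminus W|\le2D$. If $r\ge2D$, then $W=V$.

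Choose $k$ with $r\le k\le|W|$, and set

$$\rho=\sqrt{\frac r{2k+4D}},\qquad \tilde u_i(t)=\big(u_i(t)-\vartheta-2\epsilon\delta(t-t_0)\big)_+ .$$

By (4), $\tilde u$ vanishes on $S$ for all $t\ge t_0$.

Let $i$ be one of the $k$ members of $W$ with smallest $u$ at time $t$. She imitates at most $k+2D$ players, and $w_{ij}\ge\tilde u_i$ for at least $r/2$ players $j\in S$. Thus (4) gives $\tilde u_i(t+1)\le(1-\epsilon\rho)\tilde u_i(t)$.

The $k$th smallest value of $\tilde u$ on $W$ therefore contracts by a factor $1-\epsilon\rho$ at every step. It is at most $2$ initially, so after $\lceil(\log n)/(\epsilon\rho)\rceil$ steps it is at most $2/n\le2\delta$. At that time $k$ players have

$$u\le\vartheta+2\delta\rho^{-1}\log n+4\delta.$$

Apply this first with $r=R$, $k=2D$ and $\vartheta=\theta+\delta/2$, so that $\rho=\sqrt{R/(8D)}$. Then apply it repeatedly with $r\ge2D$ and $k=\min(2r,n)$, so that $\rho\ge6^{-1/2}$. After at most $\log_2n$ repetitions all players are covered. The claim follows because $x_i\le u_i+\delta/2$ and the maximum strategy never increases. ∎

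**Proposition 5.3.** *Let $\log^4n\le D\le n^{3/4}$ and $R=\lceil(D\log^2n)^{1/3}\rceil$. There is a constant $C_1$, depending only on $\mathbf A$, such that on every $D$-dense graph:*

1. *At every time, fewer than $R$ players have strategies below $X-C_1\zeta$.*
2. *Every player $v$ satisfies $\limsup_t x_v(t)\le x_v(0)+C_1\zeta$.*

*Proof.* We have $R\le D$, $\sqrt{D/R}\,\log n\le R$ and $\log^2n\le R$. The error in Lemma 5.2 is therefore $O(R\delta)=O(\zeta)$, which gives the first claim. The second claim is immediate in the first alternative of Lemma 5.1. In the other alternative, Lemma 5.2 gives $X\le x_v(0)+O(\zeta)$. ∎

**Remark 1.** A $D$-dense graph is also $D'$-dense for all $D'\ge D$. So for any $D=o(n^{3/4}/\sqrt{\log n})$, no player ends more than $o(1)$ above her initial strategy.

We now weigh the deviant player's influence against that of the at most $D$ players who do not see her.

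**Theorem 5.4.** *Fix $K>0$ and let $\log^4n\le D\le Kn^{2/3}$. On every $D$-dense graph, for every initial state and every $\epsilon\in(0,1]$,*

$$X-m\le\frac{|p(X)|}{2g(X)}\,\lambda+O(\zeta). \tag{5}$$

*The implied constant depends only on $\mathbf A$ and $K$.*

*Proof.* Choose $v$ with $x_v(0)=m$. By Proposition 5.3, the following hold at all sufficiently large times:

- $x_v\le m+O(\zeta)$;
- every strategy is at most $X+\zeta$;
- all but fewer than $R$ strategies equal $X+O(\zeta)$.

We consider only such times. Let $Z=\max_{i\in N(v)}x_i$. Since $|N(v)|\ge R$, we have $Z=X+O(\zeta)$. Since $R/n=O(\zeta)$, we also have $\bar x=X+O(\zeta)$.

Every player with $x_i\ge Z-2\delta$ has $x_i=X+O(\zeta)$. For such a player, (2) gives

$$e_i=\frac{|\bar N(i)|}n\cdot\frac{p(X)}{g(X)}+O\Big(\frac{D\zeta+R}n\Big).$$

Hence any two such players satisfy $|e_i-e_j|\le\sigma$, where $\sigma$ is independent of time and

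$$\sigma=\frac{D|p(X)|}{n\,g(X)}+O\Big(\frac{D\zeta+R}n\Big),\qquad \frac{\sigma\sqrt D}2=\frac{|p(X)|}{2g(X)}\lambda+O(\zeta).$$

The second identity uses $\lambda\le K^{3/2}$. As $X-m\le Z-x_v+O(\zeta)$, it suffices to find one such time at which $Z-x_v\le\sigma\sqrt D/2+4\delta$.

Suppose there is none, and let $i\in N(v)$. If $x_i<Z-2\delta$, then $x_i(t+1)\le Z-\delta$ by Lemma 4.1. If $x_i\ge Z-2\delta$, consider $\sum_jw_{ij}(x_j-Z)$. A positive term requires $x_j>Z$, hence $j\in\bar N(v)$. There are at most $D$ such terms, and each is at most

$$\big(\sigma-(x_j-Z)\big)_+(x_j-Z)\le\sigma^2/4.$$

On the other hand, $w_{iv}\ge Z-x_v-3\delta\ge\sigma\sqrt D/2+\delta$. Therefore

$$\sum_jw_{ij}(x_j-Z)\le\frac{D\sigma^2}4-\Big(\frac{\sigma\sqrt D}2+\delta\Big)^2\le-\delta^2.$$

Since $0<\sum_jw_{ij}\le2n$, rule (1) gives $x_i(t+1)\le Z-\epsilon\delta^2/(2n)$. Thus $Z$ decreases by a fixed positive amount at every step, which is impossible. ∎

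In particular, $X-m\to0$ whenever $D=o(n^{2/3})$. For $D<\log^4n$, apply the theorem with $\lceil\log^4n\rceil$ in place of $D$.

### B. Containment of a Deviant Player

The leading term of (5) is attained when all players but one start with the same strategy.

**Proposition 5.5.** *Fix $K>0$ and $\eta\in(0,1)$. Let $D\le Kn^{2/3}$ be sufficiently large in terms of $\mathbf A$, $K$ and $\eta$. Suppose $0\le m<y\le1$, $|p(y)|\ge\eta$, and*

$$y-m\le(1-\eta)\frac{|p(y)|}{2g(y)}\,\lambda.$$

*There is a $D$-dense graph with a player $v$ such that, if $v$ starts at $m$ and all others start at $y$, then $X=y$. Moreover, $x_i(t)\ge y-O(D/n)$ for all $i\ne v$ and all $t$.*

*Proof.* Split the players other than $v$ into a set $H$ of $D-1$ *guards* and a set $B$ of size $n-D$. Start from the complete graph and delete the edges between $v$ and $H$. Then give the guards a payoff advantage:

- If $p(y)>0$, delete a circulant graph of degree $2\lfloor(D-1)/2\rfloor$ inside $B$.
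- If $p(y)<0$, delete all edges inside $H$.

The resulting graph is $D$-dense. Put $s=D|p(y)|/(n\,g(y))$ and $x_*=y-s/2$. Then $s\asymp\delta$, and the hypothesis reads $y-m\le(1-\eta)s\sqrt D/2$.

We show by induction that the guards stay at $y$ and the members of $B$ stay in $[x_*,y]$. All strategies remain in $[m,y]$. Under the induction hypothesis, (2) gives

$$e_i=\frac{|\bar N(i)|}n\cdot\frac{p(y)}{g(y)}+O(\delta^2+1/n)\qquad(i\ne v).$$

The error is $o(s)$ as $D\to\infty$. For either sign of $p(y)$, we obtain $e_i-e_k=s+o(s)$ for $i\in B$ and $k\in H$. Hence $w_{ik}\ge s/2-o(s)>0$.

It follows that guards can imitate only guards, so they stay at $y$. For $i\in B$, only $v$ can contribute a negative term to $\sum_jw_{ij}(x_j-x_*)$. Thus

$$\sum_jw_{ij}(x_j-x_*)\ge(1-o(1))\frac{Ds^2}4-(y-m+\delta)^2>0,$$

because $\delta=o(s\sqrt D)$. So $x_i(t+1)\ge x_*$. ∎

For $\mu>0$, define

$$\Lambda(\mu)=\max\{x\in[0,1]:\ 2x\,g(x)\le\mu|p(x)|\},\qquad \lambda^*=\frac{2(c-a)}a.$$

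**Theorem 5.6.** *Let $n\to\infty$ and $\lambda=D^{3/2}/n$. For any step size in $(0,1]$:*

1. *If $\lambda\to0$ and $D/\log^4n\to\infty$, then $\mathcal C(n,D)=(1+o(1))\dfrac{d}{2(d-b)}\lambda$.*
2. *If $\lambda\to\mu\in(0,\infty)$, then $\limsup\mathcal C(n,D)\le\Lambda(\mu)$. For all but finitely many $\mu$, $\mathcal C(n,D)\to\Lambda(\mu)$.*
3. *If $\lambda\to\mu<\lambda^*$, then $\limsup\mathcal C(n,D)<1$. If $\lambda\to\mu\in(\lambda^*,\infty)$, then on some $D$-dense graph, starting from one pure defector and $n-1$ pure cooperators, the latter stay above $1-O(n^{-1/3})$ forever.*

*Proof.* In case 1, $\zeta=o(\lambda)$, and (5) forces $X\to0$. The upper bound follows from $p(0)=d$ and $g(0)=d-b$. For the lower bound, apply Proposition 5.5 with $m=0$ and $y=(1-2\eta)d\lambda/(2(d-b))$, and let $\eta\to0$.

In case 2, (5) shows that every limit point $x$ of values of $X$ satisfies $2xg(x)\le\mu|p(x)|$. This is the upper bound. For the lower bound, let $\varphi(x)=2xg(x)/|p(x)|$. For large $n$, Proposition 5.5 attains any fixed $y>0$ with $\varphi(y)<\mu$. The point $x^*=\Lambda(\mu)$ is positive, so $p(x^*)\ne0$. Such values $y$ come arbitrarily close to $x^*$ unless $x^*$ is a local minimum of $\varphi$ on $[0,1]$ with $\varphi(x^*)=\mu$. Since $\varphi^2$ is a nonconstant rational function, this excludes only finitely many $\mu$.

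Case 3 follows from $\varphi(1)=\lambda^*$, the upper bounds above, and Proposition 5.5 with $m=0$ and $y=1$. ∎

**Example 1.** The example in [1] uses $(a,b,c,d)=(3,-7,5,2)$. Here $g(x)=9-7x$, $p(x)=7x^2-6x+2>0$ and $\lambda^*=4/3$. We have

$$2xg(x)-\tfrac43p(x)=\tfrac23(1-x)(35x-4),$$

and $\varphi$ is strictly increasing on $[0,4/35]$. As $\mu$ increases to $4/3$, the limit of $\mathcal C(n,D)$ rises continuously from $0$ to $4/35$. For $\mu>4/3$ it equals $1$.

## VI. The Reform of Deviant Players

We now show that, with more missing ties, deviance can be removed from the entire population.

**Theorem 6.1.** *Fix $\mathbf A$ and $\epsilon\in(0,1)$. Suppose $D/n^{4/5}\to\infty$ and $D=o(n)$. For all large $n$ there are a $D$-dense graph and an initial state with $m=0$ such that, from some time on,*

$$x_i(t)\ge1-O(D/n)\qquad\text{for every player }i.$$

In this section constants may depend on $\mathbf A$ and $\epsilon$. All estimates are uniform over players and times.

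### A. Construction of the Network

The network contains a *clock*, whose strategies oscillate close to $1$, and a *ladder*, whose strategies initially run from $0$ to $1$. The clock perturbs the payoffs on the ladder so that each rung mainly imitates the rung above it.

**Parameters.** Let

$$Y_+=\frac{5-\epsilon}\epsilon,\qquad Y_-=-\frac{11-7\epsilon}\epsilon,\qquad (Y_2,Y_3,Y_4)=\Big(\frac74,\frac32,\frac54\Big).$$

Put $Q=Y_++11$ and $Q'=Q+5-Y_-$, and define

$$\nu=\Big\lfloor\frac D{Q'+1}\Big\rfloor,\qquad h=\frac{a\nu}{(c-a)n},\qquad M=\lfloor(nh^5)^{1/3}\rfloor,\qquad L=4\lceil M/h^2\rceil.$$

Then $h\asymp D/n\to0$ and $M\to\infty$. We describe strategies near $1$ by their *level* $z$, defined by $x=1-h(Y_+-z)$.

**Clock.** Take nine independent sets of size $\nu$: the *sources* $S_+,S_-,S_2,S_3,S_4$ and the *followers* $F_1,\dots,F_4$. Join $F_1$ completely to $S_+\cup S_-$, and join $F_j$ completely to $S_j$ for $j=2,3,4$. There are no other edges in the clock. The sets $S_\pm$ start at levels $Y_\pm$, the sets $S_j$ and $F_j$ start at level $Y_j$ for $j=2,3,4$, and $F_1$ starts at level $2$.

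**Ladder.** The *rungs* $0,\dots,L$ are independent sets, and consecutive rungs are completely joined. Rung $k$ has *type* $j\in\{1,2,3,4\}$, where $j\equiv k\pmod4$. Rungs of types 2 and 3 have $M$ players, and the others have one. A rung of type $j$ is joined to all followers outside $F_j$ and to no other clock players. Rung $k$ starts at strategy $k/L$.

Let $\ell$ be the number of ladder players. Our choice of $M$ gives

$$\ell=O(M^2/h^2)=o(\nu h^2),\qquad M/n=o(h^2/L). \tag{6}$$

**Crowd.** The remaining $(1-o(1))n$ players start at strategy $1$. First join them to everyone. Then delete edges to obtain the following values, up to $o(1)$.

| Player in | $S_+$ | $S_-$ | $S_2,S_3,S_4$ | $F_1,\dots,F_4$ | crowd |
|---|---|---|---|---|---|
| $\lvert\bar N(i)\rvert/\nu$ | $Q-\frac12-Y_+$ | $Q+\frac12-Y_-$ | $Q-1$ | $Q$ | $Q'$ |

For the crowd, delete a circulant graph of degree $Q'\nu+O(1)$ inside it. A clock player has fewer than $10\nu$ non-neighbors before the deletions, and all entries lie in $[10,Q']$. We can therefore reach her entry by deleting edges to the crowd. Choose their crowd endpoints in cyclic order. There are $O(\nu^2)$ such edges, so each crowd member loses $o(\nu)$ of them.

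Each ladder player has $(6+o(1))\nu$ non-neighbors. Hence the graph is $D$-dense for large $n$.

### B. Analysis of the Dynamics

**Lemma 6.2.** *For large $n$, the following hold at all times.*

1. *The sources do not move, and every crowd member has level at least $Y_--1$.*
2. *For $j=2,3,4$, the levels in $F_j$ are within $1/20$ of $Y_j$.*
3. *The levels in $F_1$ are within $1/20$ of $2$ at even times, and of $1$ at odd times.*
4. *Ladder players imitate only ladder players.*

*Proof.* Consider the map

$$f(z)=(1-\epsilon)z+\epsilon\,\frac{(z+\frac12)Y_++(z-\frac12)Y_-}{2z}=(1-\epsilon)(z-3)+\frac{4-2\epsilon}z.$$

It satisfies $f(1)=2$, $f(2)=1$ and $f'(1)f'(2)=\epsilon(3-\epsilon)/2\in(0,1)$. We can thus choose closed intervals $I_1,I_2$, centered at $1,2$ and of radius at most $1/20$, each mapped by $f$ into the interior of the other. We prove claims 1–3 by induction, using these intervals in claim 3.

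Under the induction hypothesis, all players outside the ladder have strategies $1-O(h)$. For these players, (2) and (6) give

$$u_i=1+h\big(z_i-Y_++|\bar N(i)|/\nu+o(1)\big). \tag{7}$$

By the table, every crowd member has larger $u$ than every clock player, by at least $h$. A member of $F_1$ at level $z$ has weight $h(z\pm\frac12+o(1))>0$ on each member of $S_\pm$. For $j\ge2$, a member of $F_j$ at level $z$ has weight $h(z-Y_j+1+o(1))>0$ on each member of $S_j$. So the sources imitate nobody, and followers can imitate only their sources and ladder players.

A follower's total weight on her sources has order $\nu h$. Her total weight on the ladder is at most $2\ell$, and ladder levels are $O(1/h)$ in absolute value. The ladder therefore changes her next level by $O(\ell/(\nu h^2))=o(1)$. Her next level is $f(z)+o(1)$ if she is in $F_1$, and $(1-\epsilon)z+\epsilon Y_j+o(1)$ if she is in $F_j$ with $j\ge2$. This preserves claims 2 and 3.

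Let $x_*$ be the strategy of level $Y_--1$, and let $i$ be a crowd member. In the sum $\sum_jw_{ij}(x_j-x_*)$, the set $S_+$ contributes at least $(1-o(1))\nu h^2$. The ladder contributes at least $-2\ell$, and all other terms are nonnegative. The sum is positive by (6), which preserves claim 1.

Finally, a ladder player has

$$u_i=x_i+(6+o(1))h\,\pi(x_i,1)/a\le1+7h,$$

since $\pi(x,1)=a+(c-a)(1-x)$ and $h\to0$. By (7), followers and crowd members have $u\ge1+11h$. This proves claim 4. ∎

*Proof of Theorem 6.1.* Players on one rung have the same neighborhood, so they keep a common strategy $\xi_k$ and a common value $u_k$. Let $\bar z_j$ be the mean level of $F_j$. The non-neighbors of a rung of type $j$ are the sources, the set $F_j$, and all but at most $2M$ ladder players. Hence (2) gives

$$u_k=U(\xi_k)+\alpha\,q(\xi_k)\,\bar z_j+O(M/n),\qquad \alpha=\frac{\nu h}{n\,g(\bar x)}\asymp h^2. \tag{8}$$

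Here $U$ is an affine function of slope $1+O(h)$. It depends on time but is the same for all rungs.

Set $\xi_k=1$ for $k>L$, and define

$$\Delta_k=\xi_{k+4}-\xi_k,\qquad \Delta=\max_{k\ge0}\Delta_k,\qquad T=2\lceil8L/\epsilon\rceil.$$

We prove by induction that, for $t\le T$,

$$\xi_0\le\xi_1\le\dots\le\xi_L=1\qquad\text{and}\qquad\Delta\le8/L. \tag{9}$$

This holds initially, with $\Delta(0)=4/L$.

*Step 1: the direction of imitation.* Under (9), adjacent rungs differ by at most $8/L=o(h^2)$. By Lemma 6.2, any two of $\bar z_1,\dots,\bar z_4$ differ by at least $3/20$. Thus (8) shows that the values of $u$ on adjacent rungs differ by order $h^2$ and are ordered as the $\bar z_j$ are. This gives the following pattern.

| Time | Order of levels | Type that rests | Type imitating both adjacent rungs | Types imitating only the rung above |
|---|---|---|---|---|
| even | $\bar z_1>\bar z_2>\bar z_3>\bar z_4$ | 4 | 1 | 2, 3 |
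| odd | $\bar z_2>\bar z_3>\bar z_4>\bar z_1$ | 1 | 2 | 3, 4 |

Call a rung that imitates both adjacent rungs a *valley*. The rung above a valley has $M$ players, and the rung below has one. Every rung whose type does not rest obeys

$$\xi_k(t+1)=(1-\epsilon)\xi_k+\epsilon(1-r_k)\xi_{k+1}+\epsilon r_k\xi_{k-1}. \tag{10}$$

Here $r_k=0$ unless $k$ is a valley, in which case

$$r_k=\frac{w_k^-}{w_k^-+Mw_k^+}\asymp\frac1M,\qquad w_k^\pm=u_k-u_{k\pm1}\asymp h^2.$$

Both end rungs have type 4, so neither is ever a valley. In particular rung $L$ stays at $1$. The same update formulas therefore hold for $k\ge L$, with any choice of $r_k$ for $k>L$.

*Step 2: monotonicity is preserved.* If rung $k+1$ does not imitate rung $k$, then $\xi_k(t+1)\le\xi_{k+1}\le\xi_{k+1}(t+1)$. If it does, then rung $k$ does not imitate rung $k+1$, and $\xi_k(t+1)\le\xi_k\le\xi_{k+1}(t+1)$.

*Step 3: the gaps stay small.* If $k\ge L$, then $\Delta_k(t+1)=0$. If $k<L$ is not a valley, then $\Delta_k(t+1)$ is a convex combination of $\Delta_k$ and $\Delta_{k+1}$. For a valley, (10) gives

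$$\Delta_k(t+1)=(1-\epsilon)\Delta_k+\epsilon(1-r_k)\Delta_{k+1}+\epsilon r_k\Delta_{k-1}-\epsilon(r_{k+4}-r_k)(\xi_{k+5}-\xi_{k+3}). \tag{11}$$

Let $\omega=\sum_{i=k-1}^{k+1}(\Delta-\Delta_i)\ge0$. Each of the first three coefficients in (11) is at least $\gamma/M$ for a constant $\gamma>0$. The first three terms therefore sum to at most $\Delta-\gamma\omega/M$.

The last term vanishes if $k+4>L$. Otherwise, rungs $k$ and $k+4$ are valleys of the same type. Since $U$ and $q$ are affine, (8) and (6) give

$$w_{k+4}^\pm-w_k^\pm=O\big(|\Delta_k-\Delta_{k\pm1}|+h^2\Delta+M/n\big)=O(\omega+h^2/L).$$

The partial derivatives of $w^-/(w^-+Mw^+)$ are $O(1/(Mh^2))$ when $w^\pm\asymp h^2$. Also $\xi_{k+5}-\xi_{k+3}\le8/L$ and $Lh^2\ge4M$. So the last term of (11) is

$$O\Big(\frac{\omega+h^2/L}{Mh^2L}\Big)=O\Big(\frac\omega{M^2}+\frac1{ML^2}\Big).$$

For large $n$, the term $O(\omega/M^2)$ is absorbed by $-\gamma\omega/M$. Hence $\Delta(t+1)\le\Delta(t)+O(1/(ML^2))$. Over at most $T=O(L)$ steps the total increase is $O(1/(ML))$, which is less than $4/L$. This completes the induction for (9).

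*Step 4: the ladder rises.* Put $y_k=2^k(1-\xi_k)$. For large $n$ we have $r_k\le1/8$. A rung whose type does not rest then satisfies

$$y_k(t+1)\le\big(1-\epsilon+\tfrac\epsilon2+2\epsilon r_k\big)\max_iy_i\le\big(1-\tfrac\epsilon4\big)\max_iy_i.$$

A resting rung keeps its value, and no type rests at two consecutive times. So $\max_iy_i$ contracts by a factor $1-\epsilon/4$ every two steps. It is at most $2^L$ initially, and therefore

$$1-\xi_k(T)\le2^L(1-\epsilon/4)^{T/2}\le e^{-L}\le h\qquad\text{for all }k.$$

By Lemma 6.2, all other players also have strategies $1-O(h)$ at time $T$. Since the minimum strategy never decreases, the theorem follows. ∎

**Remark 2.** Unlike the graph of Proposition 5.5, this graph depends on $\epsilon$, and its clock relies on the discrete step in (1). We make no claim about reform in continuous time.

## VII. Conclusion

The complete-graph theorem of [1] extends, up to an error $o(1)$, to all graphs of minimum degree $n-o(n^{2/3})$, and this range cannot be enlarged. At the scale $n^{2/3}$, the largest level of cooperation that can survive a pure defector is an explicit function of the payoffs, apart from finitely many parameter values. High density alone therefore does not imply that a cluster follows its most deviant member. The cluster may contain that member, and with more missing ties it may reform her.

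Three questions remain open. For a fixed step size in $(0,1)$, the exponent at which reform becomes possible lies between $3/4$ and $4/5$, and we have not determined it. We do not know whether the constant in the first part of Theorem 5.6 persists when $D$ tends to infinity but is $O(\log^4n)$. Finally, our results are extremal over networks, and it would be useful to know how often containment occurs in observed communities.
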